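# Nonlinear contrastive dimension: when can it be recovered?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive dimension reduction (CDR) looks for variation that is present in a foreground group and absent from a background group. Whether such variation exists, and how many dimensions it occupies, has been studied for groups lying near linear subspaces. We consider groups sampled with Gaussian noise from unknown $C^\beta$ manifolds of dimensions $d_x\le d_y$, with unknown bounded densities. We extend the contrastive dimension to this setting and find the smallest separation at which it can be recovered. For $\beta\ge1+d_x/4$ we obtain the exact minimax exponent at every polynomial scaling of the two sample sizes and the noise level. For every other $\beta>1$ we obtain it outside one explicit range of noise levels. A test and an estimator attain the exponent in time polynomial in the sample size. The critical separation can be polynomially smaller than both the noise level and the error of the best estimator of the background manifold.

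## 1 Introduction

Many studies compare a foreground group, such as treated cells, with a background group of controls. CDR methods aim to describe what only the foreground contains. Contrastive PCA (Abid et al., 2018) and the contrastive latent variable model (CLVM, Severson et al., 2019) do so linearly, while Abid and Zou (2019) and Weinberger et al. (2023) use nonlinear decoders. All of them presuppose that there is something to find and take its dimension as an input.

Hawke, Ma and Li (2024) turned these presuppositions into two statistical questions: is the foreground contained in the background, and if not, by how many dimensions does it leave it? They treated linear subspaces, suggested that curvature may explain why their test and estimator disagree on some datasets, and left the nonlinear case open. A later review lists even the definition of a nonlinear contrastive dimension as an open problem (Hawke et al., 2025, Section 4.3).

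In this paper we propose a definition, construct a test and an estimator, and prove a matching lower bound. The natural strategy would be to estimate both manifolds and compare them, but the contrastive dimension can be recovered far below the resolution of such estimates. The information comes from rare places where a background observation falls unusually close to the foreground manifold. The lower bound shows that, when the sampling densities are unknown, the remaining data cannot improve the exponent.

Section 2 reviews earlier work and defines the problem. Section 3 gives the methods, section 4 the theorems, and section 5 worked examples. Section 6 describes what remains open. All proofs are in appendix A.

## 2 Background

We write $x_1,\dots,x_{n_x}\in\mathbb R^p$ for the foreground, $y_1,\dots,y_{n_y}\in\mathbb R^p$ for the background, and $\pi_W$ for the orthogonal projection onto $W^\perp$.

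**Linear contrastive dimension.** For signal subspaces $V_x,V_y$, Hawke et al. (2024) set $d_{xy}=\dim\operatorname{Proj}_{V_y^\perp}V_x$. They estimate it from principal angles and test $d_{xy}=0$ by a bootstrap, for which $d_x\le d_y$ is the nontrivial case. Yoon et al. (2026) study partially shared spiked subspaces, and Brahma et al. (2026) give minimax tests of subspace equality for networks.

**Inference on manifolds.** For integer $\beta\ge2$, the minimax Hausdorff error for a $d$-dimensional $C^\beta$ manifold from $n$ noiseless points is $n^{-\beta/d}$ up to logarithms (Aamari and Levrard, 2019). Genovese et al. (2012) study additive noise. Two-sample tests on manifolds (Cheng and Xie, 2021; Tang and Yang, 2022) compare distributions. They therefore react to a change of density, which is a nuisance here.

**Regression with rough design.** The closest techniques come from variance estimation. Shen et al. (2020) use close pairs of design points. Aronow and Lopatto (2026) and Dobriban et al. (2026) improve on this by correcting the differences of such pairs. Aronow and Lopatto identify the exponent $2(\beta+1)/(d+4)$ for $1<\beta<d/4$, with a lower bound by moment matching under rough designs. We use both ideas. Our problem also has two manifolds of different dimensions, two sampling scales, and noise of arbitrary polynomial size in every coordinate.

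Fix $\beta>1$ and a large constant $L$. Let $\mathcal P_d$ be the set of distributions with density in $[1/L,L]$ on a compact $d$-dimensional submanifold $M\subset B(0,L)$ without boundary. We require that inside each ball $B(z,1/L)$, $z\in M$, the manifold is the graph over its tangent plane of a map with Hölder $C^\beta$ norm at most $L$. Our model is

$$x_i=z_i+\sigma g_i,\qquad y_j=w_j+\sigma g_j',\qquad z_i\sim P_x\in\mathcal P_{d_x},\quad w_j\sim P_y\in\mathcal P_{d_y}.\tag{1}$$

The $g_i,g_j'$ are standard Gaussian, all variables are independent, and the supports are denoted $M_x,M_y$.

**Definition 1.** For a linear subspace $W$, let $\delta(W)^2=\mathbb E\operatorname{dist}(z_1,M_y+W)^2$, and let $\delta_k=\min_{\dim W=k}\delta(W)$, with $\delta_{-1}=\infty$. The *contrastive dimension* is

$$d_{xy}=\min\{\dim W:M_x\subset M_y+W\}=\min\{k:\delta_k=0\},$$

and the *gap* is $\delta_{d_{xy}-1}$.

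Thus $d_{xy}$ is the number of directions that must be projected out before the background explains the foreground. It corresponds to a CLVM whose shared component is nonlinear. In particular, $d_{xy}=0$ exactly when $M_x\subset M_y$.

**Definition 2.** $W$ is *$\alpha$-transversal* if $|\pi_W(z-z')|\ge\alpha|z-z'|$ whenever $z,z'$ both lie in $M_x$ or both lie in $M_y$. The pair $(P_x,P_y)$ is *regular* if $d_{xy}$ is attained by a $1/L$-transversal subspace.

**Remark 1.** For subspaces $V_x,V_y$, Definition 1 gives $\dim(V_x+V_y)-d_y$, which is the linear contrastive dimension. If $d_x\le d_y$ and $z_1$ is isotropic on $V_x$, then $\delta_k^2$ is the sum of the squared sines of all but the $k$ largest principal angles. The linear contrastive subspace is transversal unless one of these angles is $\pi/2$.

We abbreviate $m=d_x$ and $d=d_y$, and fix $1\le m\le d<p$ and $a>0$. We let $n\to\infty$ with

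$$n^a\le n_x,n_y\le n,\qquad 0\le\sigma\le n^{-a}.$$

The values $m,d,\beta,L,\sigma$ are known. We write $A\preceq B$ if $A\le(\log n)^CB$ for a constant $C$, and put $\Lambda=\log^2n$ and $\tau=1/\log n$.

## 3 Methods

The sampling scales are $h_x=n_x^{-1/m}$ and $h_y=n_y^{-1/d}$. Let $h=h_x\vee h_y$ and $h_0=h_x\wedge h_y$. Let $h_*=h_y$ if $m<d$, and $h_*=h_0$ if $m=d$. For a resolution $\epsilon>0$, put $\ell=\epsilon^{1/\beta}$ and

$$N(\epsilon)=(h\vee\ell)^{-m}\Big(1\wedge\frac{\epsilon}{h_0^\beta}\Big)^{m}\Big(1\wedge\frac{\epsilon}{h_y^\beta}\Big)^{d-m},\qquad \nu(\epsilon)=1\vee(n_x\ell^m\wedge n_y\ell^d),$$

$$F(\epsilon)=\nu(\epsilon)^2N(\epsilon)\,(1\wedge\epsilon/\sigma)^4.$$

Informally, $N$ counts the places where the manifolds can be compared to accuracy $\epsilon$, and $\nu$ counts the independent comparisons at each place. Let $\epsilon_*$ solve $F(\epsilon_*)=1$, and define

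$$\delta_*=\max\{h^{\beta+m/2},\ \epsilon_*,\ \sigma^\beta\},\qquad \delta^+=\delta_*\vee\sigma h_*^{\beta-1}.\tag{2}$$

### 3.1 Hypothesis test

**Charts.** Half of each sample is used to find local coordinates.

**Lemma 1.** With probability tending to one, the first halves either correctly certify that $\sup_{z\in M_x}\operatorname{dist}(z,M_y)>\tau^2/2$, or yield $O(\tau^{-m})$ charts with the following properties.

- A chart is an orthonormal affine coordinate system $(u,t,v)\in\mathbb R^m\times\mathbb R^{d-m}\times\mathbb R^{p-d}$.
- Within distance $4\sqrt p\,\tau$ of its origin, $M_y$ is a graph $v=f(u,t)$ and $M_x$ is a graph $\Gamma(u)=(u,\Gamma_t(u),\Gamma_v(u))$.
- The maps $f,\Gamma_t,\Gamma_v$ have size $o(\tau)$, gradient $o(1)$ and $C^\beta$ norm $O(1)$.
- The sets $\Gamma(U)$, with $U=[-\tau,\tau]^m$, cover $M_x$.

In a chart we write $\omega=(u,t)$ and $\Delta(u)=\Gamma_v(u)-f(u,\Gamma_t(u))$. Then $|\Delta(u)|\asymp\operatorname{dist}(\Gamma(u),M_y)$.

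**Copies.** We apply Gaussian data fission (Leiner et al., 2025) to the second halves. For a large fixed $J$, replace each observation $x$ by $x+\sigma\sqrt{2J+1}\,(g^{(b)}-\bar g)$, $b=0,\dots,2J$. Here the $g^{(b)}$ are fresh standard Gaussians with average $\bar g$. Given the latent point, the copies are independent and centered at it, with covariance $(2J+1)\sigma^2I$. Copy $0$ is the *pilot*, and every selection below uses pilots only.

**Stencils.** Fix a chart and a resolution $\epsilon$, and set

$$\rho_0=\frac{\epsilon}{(h_0\vee\ell)^{\beta-1}},\quad \rho_*=\frac{\epsilon}{(h_*\vee\ell)^{\beta-1}},\quad H_x=\Lambda(h_x\vee\ell),\quad H_y=\Lambda(h_y\vee\ell).$$

Form $\lfloor\nu\rfloor$ disjoint batches. Each has independent Poisson numbers of foreground and background points, with means $\frac14(h_x\vee\ell)^{-m}$ and $\frac14(h_y\vee\ell)^{-d}$. If the data run out, accept. Discard points farther than $3\sqrt p\,\tau$ from the origin. Partition $U$ into equal cubic *cells* $Q$ of side comparable to $\rho_0/\Lambda$.

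Fix sets $\Omega_m\subset\mathbb R^m$ and $\Omega_d\subset\mathbb R^d$ on which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. Choose $c_0>0$ so that it remains so under all complex perturbations of size at most $4c_0$.

The *nodes* of a foreground point $x$ are foreground points of its batch, one with $u$-coordinate within $c_0H_x$ of each element of $u(x)+H_x\Omega_m$. They define a polynomial interpolant $\hat\Gamma:\mathbb R^m\to\mathbb R^p$. In the same way, background nodes near $\omega(y)+H_y\Omega_d$ define an interpolant $\hat f$ of $v$ as a function of $\omega$. Put

$$\hat z=\begin{cases}x+\hat\Gamma(u(y))-\hat\Gamma(u(x)),&h_x\le h_y,\\ x,&h_x>h_y,\end{cases}$$

$$R=v(\hat z)-v(y)-\hat f(\omega(\hat z))+\hat f(\omega(y)).\tag{3}$$

A *stencil* for $Q$ consists of *anchors* $x,y$ from one batch, together with their nodes, such that $u(x),u(y)\in Q$ and $|\omega(\hat z)-\omega(y)|\le2\rho_*$. We keep one stencil for each cell and batch that has any.

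**Removing noise bias.** Regard $R$ as a function of the vector of all points in a stencil, and let $\zeta^{(b)}$ be copy $b$ of that vector. As in classical functional estimation (Nemirovski, 2000), we estimate a Taylor polynomial without bias:

$$\hat R=\sum_{j=0}^J\frac1{j!}\nabla^jR(\zeta^{(0)})\big[\zeta^{(1)}-\zeta^{(0)},\dots,\zeta^{(j)}-\zeta^{(0)}\big].$$

Define $\hat R'$ in the same way from copies $J+1,\dots,2J$. With $\mathcal S_Q$ the set of stencils of $Q$, let

$$T=\sum_Q\Big\langle\sum_{s\in\mathcal S_Q}\hat R_s,\ \sum_{s\in\mathcal S_Q}\hat R'_s\Big\rangle.$$

**Algorithm 1: Inclusion test.** *Input:* the samples and a slack $0<\eta\le a/d$. Set $\gamma=\eta/8$.

1. Apply Lemma 1, and reject if it returns a certificate.
2. In each chart, build stencils at every resolution $\epsilon=2^in^\gamma(\delta^+\vee\sigma)\le n^\gamma(\sigma\vee h^\beta)$, $i\ge0$. Reject if some stencil has $|R(\zeta^{(0)})|>n^\gamma\epsilon$.
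3. In each chart, build stencils at $\epsilon=n^\gamma\delta^+$. Reject if $T>n^\gamma\epsilon^2\nu^2N$.
4. Otherwise accept.

### 3.2 Contrastive dimension estimator

**Algorithm 2: Nonlinear contrastive dimension estimator.** For $k=0,1,\dots,p-d-1$:

1. Take a net of the $k$-dimensional subspaces with mesh $h^{\beta+m/2}/(2L)$ in the distance $\|\pi_W-\pi_{W'}\|$.
2. Keep $W$ if $\pi_W$ shrinks no within-group distance exceeding $\tau$ by a factor of more than $2L$.
3. Split the data projected by $\pi_W$ into $\lceil\Lambda\rceil$ equal parts, and run Algorithm 1 on each with slack $\eta/2$.
4. If a majority accept for some kept $W$, return $\hat d_{xy}=k$ and $\hat W=W$.

If nothing is returned, set $\hat W=\mathbb R^p$ and $\hat d_{xy}=p$. For fixed $p,\beta,\eta$, both algorithms run in time polynomial in $n$.

## 4 Consistency and minimax optimality

All limits are uniform over model (1), and $\eta\in(0,a/d]$ is arbitrary.

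**Theorem 1.** With probability tending to one, Algorithm 1 accepts if $\sup_{z\in M_x}\operatorname{dist}(z,M_y)\le\delta^+$, and rejects if $\delta_0\ge n^\eta\delta^+$.

Theorem 1 does not require regularity. Because it tolerates small violations of the null, it can be applied over a net of subspaces.

**Theorem 2.** For regular pairs, with probability tending to one, $\hat d_{xy}\le d_{xy}$ and $\delta(\hat W)<n^\eta\delta^+$. In particular, $\hat d_{xy}=d_{xy}$ with probability tending to one when the gap is at least $n^\eta\delta^+$.

The lower bound applies to every value of the contrastive dimension.

**Theorem 3.** Let $k\ge0$, $p\ge d+k+2$, and $L\ge L_0(p,\beta)$. There are two priors on regular pairs such that:

- under the first, $d_{xy}=k$ and the gap is bounded away from zero;
- under the second, $d_{xy}=k+1$ and the gap is at least $n^{-\eta}\delta_*$;
- the total variation distance between the two laws of the data tends to zero.

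**Corollary 1.** Let $p\ge d+2$, $L\ge L_0$ and $\beta\ge1+m/4$. Then the minimax separation for testing $d_{xy}=0$, and the minimax gap for recovering $d_{xy}$ over regular pairs, are both $\delta_*n^{o(1)}$. For $1<\beta<1+m/4$ the same holds unless $\delta_*h_*^{1-\beta}<\sigma<h_*$.

## 5 Examples

We evaluate (2) for $n_x=n_y=n$, writing $\sigma=n^{-s}$ and $\delta_*=n^{-r}$.

**Example 1: unequal dimensions.** If $m<d$ and $\sigma=0$, then

$$r=\min\Big\{\frac{2\beta+m}{2d},\ \frac{\beta-1}{d}+\frac1{d-m},\ \frac{2\beta}{d}-\frac{(\beta-1)m}{d^2}\Big\}.$$

This always exceeds the estimation exponent $\beta/d$.

**Example 2: equal dimensions.** If $m=d$, then

$$r=\min\Big\{\frac\beta d+\frac12,\ \frac{\beta+1}{d},\ \frac{\beta+1+4s}{d+4},\ \frac{2\beta(1+2s)}{4\beta+d},\ \beta s\Big\}.$$

**Example 3: below the noise level.** For $\beta=4$, $m=6$ and $d=9$, we get $r=\min\{2/3,(2+4s)/7,4s\}$. At noise level $n^{-1/2}$, the critical gap is $n^{-4/7}$. By comparison, the background cannot be estimated more accurately than $n^{-4/9}$ even without noise.

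The difficulty is not monotone in the foreground dimension. For the same $\beta$ and $d$ and no noise, $m=1,6,9$ give $r=11/24,\ 2/3,\ 5/9$.

## 6 Conclusion and Future Work

We have defined a contrastive dimension for curved data and determined the exponent at which it becomes recoverable. Several questions remain.

**Rough manifolds.** When $\beta<1+m/4$ and $\sigma$ lies in the range excluded in Corollary 1, we only place the rate between $\delta_*$ and $\delta^+$. In every regime, the factors $n^{o(1)}$ are undetermined.

**Practical use.** The results are asymptotic, with fixed ambient dimension and known smoothness, intrinsic dimensions and noise level. We have run no experiments.

**Other foregrounds.** We have not treated $d_x>d_y$, or definitions in which the removed directions vary along the background.

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47(1).

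Abid, A., Zhang, M. J., Bagaria, V. K., and Zou, J. (2018). Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9:2134.

Abid, A. and Zou, J. (2019). Contrastive variational autoencoder enhances salient features. arXiv:1902.04601.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Brahma, R., Agterberg, J., and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Cheng, X. and Xie, Y. (2021). Kernel two-sample tests for manifold data. arXiv:2105.03425.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40(2).

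Hawke, S., Ma, Y., and Li, D. (2024). Contrastive dimension reduction: when and how? *NeurIPS*.

Hawke, S., Zhang, E., Chen, J., and Li, D. (2025). Contrastive dimension reduction: a systematic review. arXiv:2510.11847.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, 1738.

Severson, K. A., Ghosh, S., and Ng, K. (2019). Unsupervised learning with contrastive latent variable models. *AAAI*.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48(6).

Tang, R. and Yang, Y. (2022). Minimax rate of distribution estimation on unknown submanifold under adversarial losses. arXiv:2202.09030.

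Weinberger, E., Lin, C., and Lee, S.-I. (2023). Isolating salient variations of interest in single-cell data with contrastiveVI. *Nature Methods*, 20(9).

Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

## A Proofs

### A.1 Properties of the rate and proof of Corollary 1

We use four consequences of the definitions.

**(R1)** $F$ is continuous and piecewise a power of $\epsilon$. Each exponent is at least $1/\beta$, except on a possible interval where $F=h^{-m}\ge n^{a/d}$. Hence $\epsilon_*$ is unique and $F(\theta\epsilon_*)\le\theta^{1/\beta}$ for $\theta\le1$. Dividing the sample sizes by a power of $\log n$ changes $\delta^+$ by at most a power of $\log n$.

**(R2)** Since $F(\sigma\vee h^\beta)\ge1$, we have $n^{-C}\le\delta_*\le\delta^+\le\sigma\vee h^\beta\le n^{-a/d}$.

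**(R3)** If $\epsilon_*\le\epsilon\le h^\beta$, then $\epsilon^2/N(\epsilon)\le\delta_*^2$. Indeed, the logarithm of the left side is convex in $\log\epsilon$. At the endpoints, $N(\epsilon_*)\ge1$ and $N(h^\beta)=h^{-m}$.

**(R4)** $N=(h_x\vee\ell)^{-m}(h_y\vee\ell)^{-d}\rho_0^m\rho_*^{d-m}$.

Given the theorems, Corollary 1 follows once $\delta^+=\delta_*$. This is immediate if $\sigma\le\delta_*h_*^{1-\beta}$. If $\sigma\ge h_*$, then $\sigma h_*^{\beta-1}\le\sigma^\beta$. Finally, if $0<\sigma<h_*$ and $m\le4(\beta-1)$, then

$$F(\sigma h_*^{\beta-1})\le h^{-m}h_*^{4(\beta-1)}\le1,$$

so $\sigma h_*^{\beta-1}\le\epsilon_*$. ∎

### A.2 Proof of Lemma 1

With probability tending to one, each half-sample is within Hausdorff distance $\tau^3$ of its manifold. If some $x_i$ is farther than $\tau^2$ from every $y_j$, issue the certificate. Otherwise $M_x$ lies within $2\tau^2$ of $M_y$.

Take a maximal $\tau/2$-separated set of the $x_i$ as origins. At each origin, fit a plane of the right dimension to each group. Do so by minimizing, over a $\tau$-net of planes through the origin, the largest distance to the group's points in the ball of radius $\tau$.

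In that ball, the points are within Hausdorff distance $o(\tau)$ of a tangent disc. Each fitted plane therefore makes an angle $o(1)$ with the corresponding tangent plane. Since $M_x$ is within $2\tau^2$ of $M_y$, the foreground plane also makes an angle $o(1)$ with its projection onto the background plane.

Take this projection as the $u$-space and the background plane as the $(u,t)$-space. The inverse function theorem gives the stated graphs, and maximality gives the covering. ∎

### A.3 Proof of Theorem 1

A certificate is never correct under the null and causes rejection under the alternative, so we condition on valid charts.

Every resolution used lies between $n^\gamma\delta^+$ and $n^{\gamma-a/d}$. Since $\rho_*=(\epsilon/h_*^{\beta-1})\wedge\ell$, there is a $c>0$ with

$$n^c(\sigma\vee\epsilon)\le\rho_*\le\rho_0\le\ell.\tag{4}$$

We regard the batches as independent Poisson processes. By Gaussian and Poisson tail bounds, the following hold simultaneously outside an event of superpolynomially small probability.

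- The data do not run out.
- Every pilot is within $\Lambda\sigma$ of its latent point.
- Every point within $2\sqrt p\,\tau$ of the origin has nodes.
- Balls of radius $O(H_x)$ contain $\preceq1$ foreground points of each batch, and likewise for $H_y$ and the background.

We work on this event. Let $\zeta$ be the latent points of a stencil and $z,w$ its latent anchors.

**Lemma 2.**

(i) $\|\nabla^jR\|\le C_j\ell^{1-j}$ for $j\ge1$, within distance $\ell/2$ of $\zeta^{(0)}$.

(ii) $|R(\zeta)-\Delta(u_s)|\preceq\epsilon$ for a point $u_s$ within $\Lambda\sigma$ of the cell.

(iii) Every stencil has $|u(z)-u(w)|\le\rho_0$ and $|t(w)-\Gamma_t(u(w))|\le3\rho_*$. Conversely, a latent pair from one batch yields a stencil for $Q$ if both $u$-coordinates lie in the middle half of $Q$ and $|t(w)-\Gamma_t(u(w))|\le\rho_*$.

*Proof.* (i) The formula for $\hat z$ commutes with translations and dilations. After centering and dividing by $H_x$, it is holomorphic and bounded on a fixed complex neighborhood of its arguments. So $\hat z$ has bounded gradient on the complex $\ell$-neighborhood of $\zeta^{(0)}$. The same argument at scale $H_y$ applies to the terms of (3) that involve $\hat f$. Thus $\nabla R$ is bounded on this neighborhood, and Cauchy's estimates give the rest.

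(ii) Evaluate everything at the latent points. Interpolation reproduces Taylor polynomials, so near the anchors

$$|\nabla(\hat\Gamma-\Gamma)|\le CH_x^{\beta-1},\qquad|\nabla(\hat f-f)|\le CH_y^{\beta-1}.$$

If $h_x\le h_y$, put $u_s=u(w)$. Then $|\hat z-\Gamma(u_s)|\le CH_x^{\beta-1}\rho_0\preceq\epsilon$. Otherwise put $u_s=u(z)$, so that $\hat z=\Gamma(u_s)$.

Since $v(w)=f(\omega(w))$, the residual $R$ differs from $v(\hat z)-f(\omega(\hat z))$ by at most $CH_y^{\beta-1}|\omega(\hat z)-\omega(w)|$. If $h_*=h_y$, this is at most $CH_y^{\beta-1}\rho_*\preceq\epsilon$. The only other case is $m=d$ with $h_x<h_y$, and there $\omega(\hat z)=\omega(w)$.

(iii) The bounds on $\hat z$ above use only that both pilots lie over $Q$. Together with (4), they show that the pilot value of $|\omega(\hat z)-\omega(y)|$ equals $|t(w)-\Gamma_t(u(w))|+o(\rho_*)$. When $h_x>h_y$, this uses $\rho_0=\rho_*$ and $\operatorname{diam}Q=o(\rho_0)$. Both claims follow. ∎

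By (iii), (R4) and Markov's inequality, the total number $S$ of stencils satisfies $S\preceq\nu N$ with probability tending to one.

Call a cell *$A$-active* if $\langle e,\Delta\rangle\ge A/2$ on the doubled cell for some unit vector $e$.

**Lemma 3.** Let $\epsilon\le A\le n^{-c}$, and suppose that $\{u\in U:|\Delta(u)|\ge A\}$ has volume at least $\phi>0$. Then the $A$-active cells have total volume $\phi'\gtrsim\phi\vee A^{m/\beta}$. If $\nu N\phi'$ exceeds a fixed positive power of $n$, they carry $\succeq\nu N\phi'$ stencils with probability tending to one.

*Proof.* Tile $U$ by cubes of side comparable to $A^{1/\beta}$. On a tile, $\Delta$ differs from a Taylor polynomial by $O(A)$, and their gradients differ by $O(A^{1-1/\beta})$. If the maximum $\bar A$ of $|\Delta|$ on the tile is at least $A$, equivalence of norms on polynomials gives $|\nabla\Delta|\le C\bar A/A^{1/\beta}$. So $\langle e,\Delta\rangle\ge\bar A/2$ on a subcube of comparable size. Cells are much smaller than tiles, which proves the first claim.

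The sufficient conditions in Lemma 2(iii) are independent events across cells and batches. Each requires two independent Poisson counts with bounded means to be positive. By (R4), each has probability $\succeq N\operatorname{vol}(Q)$. A Chernoff bound finishes the proof. ∎

**Moments of $T$.** Let $\epsilon=n^\gamma\delta^+$ and $\Theta=\epsilon^2\nu^2N$. From $F(\epsilon)\ge1$ we get

$$N\ge1,\qquad\sigma^2\le\epsilon^2\nu\sqrt N.\tag{5}$$

Condition on the latent points and pilots. The mean of $\hat R$ is the Taylor polynomial of $R$ about $\zeta^{(0)}$, evaluated at $\zeta$. By Lemma 2(i) and (4), it differs from $R(\zeta)$ by at most $C\ell^{-J}(\Lambda\sigma)^{J+1}\le\epsilon$ for $J$ large. The variance of $\hat R$ is $\preceq\sigma^2$.

A point anchors at most one stencil, and nodes lie within $O(H_x)$ or $O(H_y)$ of their anchor. Hence each stencil shares points with $\preceq1$ others. A cell has at most $\nu$ stencils, all from different batches. The covariance $\Sigma$ of the vector $V=(\sum_{s\in\mathcal S_Q}\hat R_s)_Q$ therefore satisfies $\|\Sigma\|\preceq\nu\sigma^2$ and $\operatorname{tr}\Sigma\preceq S\sigma^2$.

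Now $T$ is the inner product of two independent copies of $V$. With $\mu=|\mathbb EV|^2$, (5) gives

$$\mathbb ET=\mu,\qquad\operatorname{Var}T\le2\|\Sigma\|\mu+\operatorname{tr}\Sigma^2\preceq\Theta\mu+\Theta^2.\tag{6}$$

**Under the null.** Here $|\Delta|\le C\delta^+$. Lemma 2 gives $|R(\zeta^{(0)})|\preceq\epsilon$ in step 2, and $\mu\preceq\epsilon^2\nu S\preceq\Theta$ in step 3. By (6) and Chebyshev's inequality, the test accepts with probability tending to one.

**Under the alternative.** Some chart has $\int_U|\Delta|^2\succeq(n^{8\gamma}\delta^+)^2$. A dyadic decomposition gives a level $A$ such that

$$A\succeq n^{8\gamma}\delta^+,\qquad A^2\phi\succeq n^{16\gamma}(\delta^+)^2,\qquad\phi=\operatorname{vol}\{|\Delta|\ge A\}.\tag{7}$$

*Case $A\ge n^{3\gamma}(\delta^+\vee\sigma)$.* Let $\epsilon$ be the largest resolution in step 2 with $A':=n^{2\gamma}\epsilon\le A$.

- If $\epsilon\ge h^\beta$, then $N(A')^{m/\beta}=n^{2\gamma m/\beta}$.
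- If $\epsilon<h^\beta$, then $A\le2A'$, and (7) and (R3) give $N\phi\succeq n^{12\gamma}$.

In both cases Lemma 3 provides a stencil in an $A'$-active cell. By Lemma 2 it has $|R(\zeta^{(0)})|\ge A'/4$, so step 2 rejects.

*Case $A<n^{3\gamma}(\delta^+\vee\sigma)$.* Then (7) forces $A<n^{3\gamma}\sigma$. At $\epsilon=n^\gamma\delta^+$, (5) and (7) give

$$\nu N\phi\succeq n^{8\gamma}\nu N\epsilon^2/\sigma^2\ge n^{8\gamma}.$$

So the $A$-active cells carry $\succeq\nu N\phi'$ stencils. It follows that $\sum_{Q\text{ active}}|\mathcal S_Q|^2\succeq\nu^2N\phi'$. For $\nu=1$ this is immediate. For $\nu>1$ we have $\rho_0=\ell$ and $N=\ell^{-m}$, so there are $\preceq N\phi'$ active cells, and the Cauchy–Schwarz inequality applies.

Each active cell contributes at least $(A|\mathcal S_Q|/4)^2$ to $\mu$. Hence $\mu\succeq A^2\phi\nu^2N\succeq n^{14\gamma}\Theta$. By (6), step 3 rejects with probability tending to one. ∎

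### A.4 Proof of Theorem 2

With probability tending to one, the samples are within Hausdorff distance $\tau^3$ of their manifolds. A secant shorter than $2\tau$ is nearly tangent, so its direction is within $o(1)$ of that of a secant of length at least $2\tau$. Consequently, every kept $W$ is $1/(3L)$-transversal. Also, every net element within $o(1)$ of a $1/L$-transversal subspace is kept.

For a $1/(3L)$-transversal $W$, the map $\pi_W$ is a bi-Lipschitz embedding of each manifold. By the inverse function theorem, the projected data follow model (1) in $W^\perp$ with a larger constant in place of $L$. Their separation $\delta_0$ equals $\delta(W)$.

By Theorem 1, (R1) and Hoeffding's inequality, the majority vote errs with probability at most $e^{-c\Lambda}$. The nets have polynomial size. Hence, with probability tending to one, no kept $W$ with $\delta(W)\ge n^\eta\delta^+$ is accepted.

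Let $W^\circ$ witness regularity, and let $W$ be the nearest net element. Each $z\in M_x$ satisfies $z-w\in W^\circ$ for some $w\in M_y$. Therefore

$$|\pi_W(z-w)|\le2L\|\pi_W-\pi_{W^\circ}\|\le h^{\beta+m/2}.$$

So $W$ is kept and accepted with probability tending to one, which gives $\hat d_{xy}\le d_{xy}$. ∎

### A.5 Proof of Theorem 3

In this proof $\gamma>0$ is a constant much smaller than $\eta$. Let $\psi$ be smooth with values in $[0,1]$, supported in $(-1,1)^d$, and equal to one on $[-\frac12,\frac12]^d$.

**Reduction to height functions.** Take smooth closed manifolds $M_x^0\subset M_y^0\subset\mathbb R^{d+1}$ that contain the flat pieces $\{(u,0)\}$ and $\{(u,t)\}$ of $[-2,2]^d$. A flattened sphere and its section by $t=0$ will do.

Fix a smooth map $G_0:M_x^0\to\mathbb R^k$ that vanishes on the flat piece and equals $R_0e_i$ on a nonempty open set $O_i$, for $i=1,\dots,k$. Here $R_0$ is a large constant. Given heights $f_x,f_y$ supported in the unit cubes with $C^\beta$ norm at most one, set

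$$M_x=\{(z,f_x(z),G_0(z)):z\in M_x^0\},\qquad M_y=\{(w,f_y(w),0):w\in M_y^0\}.$$

Sample the base points with densities proportional to $q_x,q_y\in[\frac14,\frac94]$. For large $L$, these distributions belong to model (1). Call a parameter $(q_x,q_y,f_x,f_y)$ *null* if $f_x=f_y(\cdot,0)$.

Let $W_0=\operatorname{span}(e_1,\dots,e_k)$. Suppose $\dim W\le k$ and $\delta(W)$ is below a small constant. Then some point over each $O_i$ is within distance one of $M_y+W$. So $|\pi_We_i|\le C/R_0$, with $C$ independent of $R_0$. For large $R_0$, this forces $\dim W=k$ and $\|\pi_W-\pi_{W_0}\|\le\frac12$.

For $z$ over the flat piece and any $w\in M_y$, we have $z-w\perp W_0$, so $|\pi_W(z-w)|\ge|z-w|/2$. Therefore

$$\delta_{k-1}\ge c,\qquad\delta_k\ge c\|f_x-f_y(\cdot,0)\|_{L^2}.\tag{8}$$

Null parameters thus give regular pairs with $d_{xy}=k$. All other parameters give regular pairs with $d_{xy}=k+1$, attained by adding the height direction to $W_0$. It remains to hide an $L^2$ separation of nearly the size of each term in (2).

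**The term $\sigma^\beta$.** Let $\ell=\sigma n^{-\gamma}$, $q_x=q_y=1$, $f_y=c\ell^\beta\psi\sin(u_1/\ell)$, and $f_x=\pm f_y(\cdot,0)$. The background law is the same for both signs.

The difference of the two foreground densities at $x$ has the form $\int G_x(u,u_1/\ell)\,du$. Here $G_x(u,\vartheta)$ is a difference of Gaussian densities centered at heights $\pm c\ell^\beta\psi(u,0)\sin\vartheta$. It is compactly supported in $u$, and odd and periodic in $\vartheta$. Moreover, $\int|\partial_{u_1}^jG_x|\,dx\le C_j\sigma^{-j}$.

Expand $G_x$ in a Fourier series in $\vartheta$, which has no constant term, and integrate by parts $j\ge2$ times in $u_1$. The total variation distance for the whole sample is at most $C_jn(\ell/\sigma)^j$. This tends to zero for large $j$, while the separation is of order $\ell^\beta$.

**A more informative experiment.** For the other two terms, we reveal the base points, called *locations*, together with the noisy heights. We take the locations to be Poisson processes with intensities $C_0n_xq_x$ and $C_0n_yq_y$. For large $C_0$, the original data can be simulated from these with probability tending to one. It therefore suffices to bound distances in this experiment.

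**The term $h^{\beta+m/2}$.** Let $\ell=hn^{-\gamma}$. Put one bump $c\ell^\beta\psi(\cdot/\ell)$ on the manifold whose sampling scale is $h$, and compare with zero heights. With probability tending to one, no location of that group meets the bump. The separation is of order $\ell^{\beta+m/2}$.

**The term $\epsilon_*$.** We may assume $\delta_*=\epsilon_*$. Set $\epsilon=\epsilon_*n^{-\eta/2}$ and $\ell=\epsilon^{1/\beta}$, so that $F(\epsilon)\le n^{-\eta/(2\beta)}$ by (R1).

For each fixed integer $K$, we construct a null prior and a second prior under which the separation is $\succeq\epsilon$ with probability tending to one. The squared Hellinger distance between the resulting laws will satisfy

$$\mathsf H^2\le O\big(n^{C\gamma}F(\epsilon)\big)+O(n^{C-\gamma K}),\tag{9}$$

where $C$ does not depend on $\gamma$ or $K$. Choosing $\gamma$ small, then $K$ large, and conditioning the second prior on its separation event proves the theorem.

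*First suppose $\ell\ge h_*n^{-2\gamma}$.* We use the random-sign construction of Ingster and Suslina (2003). Let $\lambda=n_x\ell^m\wedge n_y\ell^d$. On the manifold attaining this minimum, place order $\ell^{-m}$ disjoint bumps along $t=0$, with width $\ell$ and independent heights $\pm c\epsilon$. The null has zero heights.

The $\chi^2$ divergence of $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$ from $\mathcal N(0,I)$ is $\cosh|\mu|^2-1$. So a bump containing $j$ locations contributes at most $Cj^2(1\wedge\epsilon/\sigma)^4$, and

$$\mathsf H^2\le C\ell^{-m}(\lambda+\lambda^2)(1\wedge\epsilon/\sigma)^4.$$

If $\ell\ge h$, then $\lambda=\nu$ and $N=\ell^{-m}$. If $\ell<h$, then $\lambda<1$ and $\ell^{-m}\lambda\le h^{-m}\le n^{2\gamma\beta d}N$. Both cases give (9).

*Now suppose $\ell<h_*n^{-2\gamma}$.* If a null prior could see the locations, it could imitate the alternative by interpolation. The next two lemmas show that unknown densities let it do so at a polylogarithmic cost.

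Let $(\mathcal X,\lambda)$ be a measure space with $\lambda(\mathcal X)\le1$, and let $\Pi_q$ be the law of the Poisson process $Z$ with intensity $q\lambda$. Let $G$ be a symmetric function of configurations with at most $K$ points. For each $j\le K$, consider expansions

$$G(z_1,\dots,z_j)=\sum_ic_i\prod_{l=1}^j\varphi_{il}(z_l),\qquad|\varphi_{il}|\le1.$$

Define $\|G\|_\otimes$ as the sum over $j$ of the infimum of $\sum_i|c_i|$. This norm is submultiplicative.

**Lemma 4.** On $\{|Z|\le K\}$, we have $G\,\Pi_1=\int\Pi_q\,\mathsf m(dq)$ for a signed measure $\mathsf m$ on functions $\frac12\le q\le\frac32$. Its total variation is at most $C_K\|G\|_\otimes$.

*Proof.* It suffices to treat the symmetrization of one product $\prod_{l\le j}\varphi_l(z_l)$. Put $q_\theta=\theta_0+\sum_l\theta_l\varphi_l$. The density of $\Pi_{q_\theta}$ with respect to $\Pi_1$ is

$$e^{\int(1-q_\theta)d\lambda}\prod_{z\in Z}q_\theta(z).$$

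The product is a polynomial in $\theta$ of degree at most $K$. Its coefficient of $\theta_1\cdots\theta_j$ vanishes unless $|Z|=j$, and then equals $j!$ times the required symmetrization.

That coefficient is a fixed linear combination of the polynomial's values at finitely many $\theta$ near $(1,0,\dots,0)$. For those $\theta$ we have $\frac12\le q_\theta\le\frac32$, and the exponential factor is bounded above and below. ∎

Let $\mathcal Q$ be the space of polynomials on $\mathbb R^{d'}$ of degree at most $K$ that vanish at $0$. Fix a smooth, compactly supported probability density $\varrho$ on $\mathcal Q$. For points $s_1,\dots,s_j\in[-1,1]^{d'}$ and $s_0=0$, put

$$D=\min_{1\le i\le j}\ \prod_{0\le l\le j,\ l\ne i}|s_i-s_l|,$$

with $D=\infty$ if $j=0$. For independent uniform points, conditioning on $s_i$ shows that each product has a finite negative moment of order $d'-\gamma$. Hence

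$$\mathbb P(D<r)\le C_{K,\gamma}\,r^{d'-\gamma}.\tag{10}$$

**Lemma 5.** Let $s:\mathcal X\to[-1,1]^{d'}$ and $b:\mathcal X\to[-1,1]$ be measurable, and let $n^{-C}\le r\le1$. There are functions $\chi$ and $G_P$, with $P$ ranging over a fixed bounded subset of $\mathcal Q$, such that:

- $\chi\in[0,1]$ depends only on $r$ and the values of $s$, and equals one where $D\ge r$;
- $\|\chi\|_\otimes\preceq1$ and $\sup_P\|G_P\|_\otimes\preceq1$;
- for $|Z|\le K$ and every bounded measurable $\Phi$,

$$\chi(Z)\int\Phi\big((\xi(s(z))+rb(z))_{z\in Z}\big)\varrho(\xi)\,d\xi=\int\Phi\big((P(s(z)))_{z\in Z}\big)G_P(Z)\,dP.$$

*Proof.* Write $s_i=s(z_i)$ and $b_i=b(z_i)$. When $D>0$, the polynomial

$$I_Z(s)=r\sum_{i=1}^jb_i\prod_{0\le l\le j,\ l\ne i}\frac{\langle s-s_l,s_i-s_l\rangle}{|s_i-s_l|^2}$$

belongs to $\mathcal Q$ and equals $rb_i$ at $s_i$. So the identity holds with $G_P(Z)=\chi(Z)\varrho(P-I_Z)$, by the substitution $P=\xi+I_Z$.

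To define $\chi$, take a smooth radial $\Psi\ge0$, supported in $\{\frac12\le|v|\le2\}$, with $\sum_{\alpha\in2^{\mathbb Z}}\Psi(v/\alpha)=1$ for $v\ne0$. For a symmetric array of dyadic numbers $\alpha_{il}$, put $v_{il}=(s_i-s_l)/\alpha_{il}$. Let $\chi$ be the sum of $\prod_{0\le i<l\le j}\Psi(v_{il})$ over all arrays with

$$\alpha_{il}\le4\sqrt{d'},\qquad\prod_{l\ne i}\alpha_{il}\ge2^{-K}r\quad(1\le i\le j).$$

There are $\preceq1$ such arrays, and $\chi=1$ where $D\ge r$. For a fixed array,

$$I_Z(s)=\sum_ib_i\,\frac{r}{\prod_{l\ne i}\alpha_{il}}\prod_{l\ne i}\frac{\langle s-s_l,v_{il}\rangle}{|v_{il}|^2},$$

and each ratio $r/\prod_l\alpha_{il}$ is at most $2^K$. Thus $I_Z$ is bounded on the support of $\chi$, so $G_P$ vanishes outside a bounded set of $P$.

Now regard the $v_{il},s_i,b_i$ as free variables. The corresponding terms of $\chi$ and $G_P$ are smooth on a fixed box, with uniformly bounded derivatives of each order. After a smooth cutoff, they have Fourier series with uniformly summable coefficients.

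On substituting $v_{il}=(s_i-s_l)/\alpha_{il}$, each Fourier character becomes a product of unimodular functions of the individual $z_i$. Taking real and imaginary parts proves the norm bounds. ∎

We apply these lemmas twice, first along the foreground and then across it. Write $\doteq$ and $\mathrel{\dot\le}$ for relations between measures that hold up to total variation $O(n^{C-\gamma K})$, with $C$ independent of $K$ and $\gamma$. We call such errors negligible. A region with expected count $O(n^{-\gamma})$ contains more than $K$ points with negligible probability.

A *signed null mixture* is an integral of the laws of null parameters against a signed measure of total variation $\preceq1$. Given the locations, the law of the heights does not depend on $q_x,q_y$. So Lemma 4 also applies to laws that include heights.

Put $b_*=h_*n^{-\gamma}$ and $\kappa=1\wedge(\Lambda\epsilon/\sigma)^2$. We distinguish two cases.

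- **Case I:** $\ell<h_0n^{-2\gamma}$. Set $b_0=h_0n^{-\gamma}$.
- **Case II:** $\ell\ge h_0n^{-2\gamma}$. This requires $m<d$ and $h_x<h_y$. Set $b_0=b_*$.

Let $\alpha_0=b_0^\beta/\log n$, $\alpha_*=b_*^\beta/\log n$, $r_0=\epsilon/\alpha_0$ and $r_*=\epsilon/\alpha_*$. Then $n^{-C}\le r_*\le r_0\le1$, and every height function below has $C^\beta$ norm $o(1)$.

**Step 1: small boxes.** Take a cube in $\mathbb R^d$ of half-side $b_0$, centered on $t=0$. Let $\psi_0$ be the rescaled bump and $s\in[-1,1]^m$ the rescaled $u$-coordinate.

For $\theta\in\{0,\pm1\}$, let $\mathsf E_\theta$ be the law of the data in the box when $q_x=q_y=1$ and

$$\tilde f=\alpha_0\psi_0\,\xi(s),\qquad f_x=\tilde f(\cdot,0),\qquad f_y=\tilde f+\theta\epsilon\psi_0.$$

Here $\xi\sim\varrho$ in Case I, and $\xi=0$ in Case II. Put $\mathsf E=(\mathsf E_1+\mathsf E_{-1})/2$. Then

$$|\mathsf E-\mathsf E_0|\mathrel{\dot\le}\kappa(\mathsf E+\mathsf E_0).\tag{11}$$

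This is trivial if $\kappa=1$. Otherwise, condition on $\xi$ and on the locations, with at most $K$ in the background. The likelihood ratio is $e^{-|\mu|^2/2}\cosh\langle\mu,g\rangle$, where $g$ is the standardized background noise and $|\mu|\le\sqrt K\epsilon/\sigma$. On $\{|g|\le\log n\}$ it is within $\kappa$ of one, and the complement is negligible.

In Case I the box has expected count $O(n^{-\gamma})$. Apply Lemma 5 to the locations of both groups, with $r=r_0$. Take $b=\theta$ on background locations and $b=0$ on foreground locations. Together with Lemma 4, this writes $\chi\mathsf E$ as a signed null mixture up to a negligible error. Its parameters have the common height $\alpha_0\psi_0P(s)$.

Let $\mathsf E'$ be the null mixture obtained from $\mathsf E$ by replacing $f_x$ with $f_y(\cdot,0)$. Let $\iota$ be the indicator that the box contains no foreground location. Then $\iota\mathsf E=\iota\mathsf E'$, and so

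$$\mathsf E=\chi\mathsf E+(1-\chi)\iota\,\mathsf E'+(1-\chi)(1-\iota)\mathsf E_0+(1-\chi)(1-\iota)(\mathsf E-\mathsf E_0).$$

We have $\|\iota\|_\otimes\le K+1$. By Lemma 4, the first three terms sum to $\mathsf M^+-\mathsf M^-$ up to a negligible error, where $\mathsf M^\pm$ are positive null mixtures of mass $\preceq1$. The last term has zero marginal on locations, and it vanishes when there is no background location.

Let $\mathsf A_0$ and $\mathsf N_0$ be the normalizations of $\mathsf E+\mathsf M^-+\mathsf E_0$ and $\mathsf M^++\mathsf E_0$. Their normalizing constants differ negligibly. Let $\mathcal B$ be the event that the box has at most $K$ locations, contains both groups, and has $D<r_0$.

In Case II, let $\mathsf A_0=(\mathsf E+\mathsf E_0)/2$ and $\mathsf N_0=\mathsf E_0$. Let $\mathcal B$ be the event that the box contains a background location.

In both cases, $\mathsf N_0$ comes from a null prior, and the prior of $\mathsf A_0$ has $\theta\ne0$ with probability $\succeq1$. Their location marginals agree up to a negligible error. By (11),

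$$\mathsf N_0\doteq(1+\upsilon)\mathsf A_0\quad\text{for a function }\upsilon\text{ with }|\upsilon|\le\kappa1_{\mathcal B}.\tag{12}$$

**Step 2: large boxes.** If $m=d$, a large box is just a small box, and we put $(\mathsf A_*,\mathsf N_*,\mathcal B_*)=(\mathsf A_0,\mathsf N_0,\mathcal B)$.

If $m<d$, take a cube of half-side $2b_*$ centered on $t=0$, with rescaled bump $\psi_*$. Its expected background count is $O(n^{-\gamma})$. In the region where $\psi_*=1$, place order $(b_*/b_0)^m$ disjoint small boxes along $t=0$.

Draw their parameters independently from the prior of $\mathsf A_0$. Elsewhere use $q_x=q_y=1$ and zero heights. Then add to $f_y$ an independent term $\alpha_*\psi_*\,\xi(t/(2b_*))$, with $\xi\sim\varrho$ in dimension $d'=d-m$. Call the resulting law $\mathsf A$, and define $\mathsf N$ in the same way from $\mathsf N_0$. The added term vanishes on $t=0$, so $\mathsf N$ is null.

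Multiply (12) over the small boxes. Up to a negligible event, at most $K$ of them contain a background location. Adding the last term to the heights is a Markov kernel that preserves locations. Hence

$$|\mathsf A-\mathsf N|\mathrel{\dot\le}2^K\kappa\,1_{\bigcup\mathcal B}\,\mathsf A.\tag{13}$$

Given the small-box parameters under $\mathsf A$, the heights have the form

$$f_x=\tilde f(\cdot,0),\qquad f_y=\tilde f+\alpha_*\psi_*\big(\xi(t/(2b_*))+r_*b\big),\qquad b=\sum_{\text{small boxes}}\theta\psi_0.$$

Here $\theta=0$ for a box with a null parameter.

Apply Lemmas 5 and 4 to the background locations alone, with their conditional intensity as $\lambda$, and with $s=t/(2b_*)$ and $r=r_*$. The cutoff $\chi_*$ does not depend on the small-box parameters. The new heights $f_y=\tilde f+\alpha_*\psi_*P(s)$ are null because $P(0)=0$, and the new $q_y$ lies in $[\frac14,\frac94]$.

Thus $\chi_*\mathsf A$ is a signed null mixture up to a negligible error. By Lemma 4, so is $(1-\chi_*)\mathsf N$. Adding the two gives

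$$\mathsf A\doteq\mathsf M_*^+-\mathsf M_*^-+(1-\chi_*)(\mathsf A-\mathsf N),$$

where $\mathsf M_*^\pm$ are positive null mixtures of mass $\preceq1$. The last term has negligible signed mass, since $\mathsf A$ and $\mathsf N$ have nearly the same location marginal.

Let $\mathsf A_*$ and $\mathsf N_*$ be the normalizations of $\mathsf A+\mathsf M_*^-$ and $\mathsf M_*^+$. Let $\mathcal B_*$ be the event that some $\mathcal B$ occurs, there are at most $K$ background locations, and their rescaled $t$-coordinates have $D<r_*$.

By (13), or by (12) when $m=d$, we have $|\mathsf A_*-\mathsf N_*|\mathrel{\dot\le}2^K\kappa1_{\mathcal B_*}\mathsf A_*$. Consequently,

$$\mathsf H^2(\mathsf A_*,\mathsf N_*)\le C_K\kappa^2\mathsf A_*(\mathcal B_*)+O(n^{C-\gamma K}).\tag{14}$$

**Step 3: counting the exceptional configurations.** All intensities are at most a constant times the uniform ones. So $\mathsf A_*(\mathcal B_*)$ is at most a constant times the expected number of tuples that witness $\mathcal B_*$ under uniform Poisson sampling.

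In Case I, a tuple contains at least one location of each group in some small box, and possibly further background locations in the large box. Enlarge the small box to the full width of the large box in the $t$-directions. The condition $D<r_0$ involves only $u$-coordinates, and $D<r_*$ involves only $t$-coordinates. After the enlargement these conditions are independent.

Each location beyond the first of each group contributes a factor at most one. Summing over small boxes and using (10),

$$\mathsf A_*(\mathcal B_*)=O\big(n^{C\gamma}(n_xb_0^m)(n_yb_*^d)\,r_0^m\,r_*^{d-m}\big).$$

In Case II, using only the condition on $t$ gives

$$\mathsf A_*(\mathcal B_*)=O\big(n^{C\gamma}n_yb_*^d\,r_*^{d-m}\big).$$

In Case I, use $n_xn_yh_0^mh_*^{d-m}=h^{-m}$. In Case II, use $h=h_*=h_y$ and $\epsilon/h_0^\beta\ge n^{-2\gamma\beta}$. Both cases give

$$b_*^{-m}\mathsf A_*(\mathcal B_*)=O\big(n^{C\gamma}N(\epsilon)\big).$$

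Finally, place order $b_*^{-m}$ disjoint large boxes along $t=0$, with independent parameters. Squared Hellinger distance is subadditive over products, and $\kappa^2N\preceq F(\epsilon)$. So (14) gives (9).

Under the prior of $\mathsf A_*$, consider the fraction of a box's slice $t=0$ on which $|f_x-f_y(\cdot,0)|=\epsilon$. Its mean is $\succeq1$, and there are polynomially many independent boxes. Hence $\|f_x-f_y(\cdot,0)\|_{L^2}\succeq\epsilon$ with probability tending to one. Together with (8), this completes the proof. ∎
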